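\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title[Two-step inertial Tseng method for quasimonotone problems]{The Two-Step Inertial Tseng Method for Quasimonotone Variational Inequalities with a Continuum of Zeros or without a Dual Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, the two-step inertial Tseng method of Peng, Luo and Adamu is studied for a quasimonotone operator that may vanish on the feasible set of a variational inequality in a real Hilbert space. Weak convergence to a solution is proved in two settings. In the first, a dual solution exists, the operator is uniformly continuous on bounded sets, and its asymptotic zeros outside the dual solution set contain no loop and no bounded simple curve of infinite length. This includes the theorem of Peng, Luo and Adamu, and an example shows that one circle of zeros can destroy convergence. In the second, the operator is continuous and cyclically quasimonotone, and the only further requirement is that the iterates be bounded. Finally, with a safeguarded step size, the asymptotic center of any bounded sequence of iterates is shown to be a solution for every continuous quasimonotone operator, even if the dual problem has no solution.
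\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H$ is a real Hilbert space, $C\subset H$ is a nonempty closed convex set with metric projection $P_C$, and $A:H\to H$ is continuous. We consider the variational inequality problem
\begin{equation}\label{vip}
\text{find } x^*\in C \text{ with } \ip{Ax^*}{z-x^*}\ge0 \text{ for all } z\in C.
\end{equation}
Its solution set is denoted by $S$. The set of dual (Minty) solutions,
\[
S_D=\{q\in C:\ \ip{Az}{z-q}\ge0 \text{ for all } z\in C\},
\]
is a closed convex subset of $S$.

The extragradient method of Korpelevich \cite{Kor} solves monotone Lipschitz problems with two projections per step. Tseng \cite{Tse} saved one of them by iterating
\[
y_k=P_C(x_k-\lambda_kAx_k),\qquad x_{k+1}=y_k-\lambda_k(Ay_k-Ax_k).
\]
Liu and Yang \cite{LY} extended this method, with a self-adaptive step size, to quasimonotone operators. They proved weak convergence when $A$ is Lipschitz and sequentially weakly continuous, $S_D\neq\emptyset$, and $A$ has finitely many zeros in $C\setminus S_D$.

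Inertial terms go back to Polyak \cite{Pol} and to Alvarez and Attouch \cite{AA}. Mewomo et al.\ \cite{Mew} studied the two-step inertial scheme
\begin{equation}\label{scheme}
\begin{cases}
w_k=x_k+\alpha(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2}),\\
y_k=P_C(w_k-\lambda_kAw_k),\\
x_{k+1}=y_k-\lambda_k(Ay_k-Aw_k)
\end{cases}
\end{equation}
with an Armijo rule, for uniformly continuous quasimonotone operators. Recently Peng, Luo and Adamu \cite{PLA} took for $\lambda_k$ the smaller of a self-adaptive and an Armijo step. Their main theorem gives weak convergence to a point of $S_D$ if $A$ is quasimonotone on $H$ and
\begin{itemize}
\item[(H1)] $S_D\ne\emptyset$;
\item[(H2)] $A$ is Lipschitz continuous on $H$;
\item[(H3)] $\|Av\|\le\liminf_j\|Az_j\|$ whenever $z_j\in C$ and $z_j\wto v$;
\item[(H4)] $Ax\neq0$ for all $x\in C$.
\end{itemize}

\begin{remark}
Condition (H4) forces $S=S_D$. It thus excludes a typical feature of quasimonotone problems, such as a stationary point of a quasiconvex function that is not a minimizer. Condition (H1) is also a restriction: it can fail for compact $C$, although \eqref{vip} is then solvable \cite{AH}.
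\end{remark}

Wang, Liu and Yang \cite{WLY1} allowed infinitely many zeros outside $S_D$ in Tseng's method, provided that they are separated by disjoint weak neighborhoods. This is the weakest such condition that we know in the literature. In \cite{WLY2} they treated uniformly continuous operators, with convergence theorems that exclude zeros outside $S_D$. The double inertial method of Singh and Chandok \cite{SC} is analyzed under (H1), (H2) and weak continuity. The methods of \cite{YH,BD} in $\mathbb R^n$ need no condition on the zeros, but they assume (H1) and project onto the intersection of a growing family of half-spaces.

We keep the iteration \eqref{scheme}. Our contributions are as follows.
\begin{itemize}
\item We replace (H3) and (H4) by one geometric condition, which allows the zeros outside $S_D$ to form any countable or totally disconnected set, a line, or a tree of finite length. We also relax (H2) to uniform continuity on bounded sets (Theorem \ref{main}(a)). The theorem of \cite{PLA} is a special case.
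\item We show that some condition of this kind is necessary. Under (H1)--(H3), a single circle of zeros in $\mathbb R^2$ can prevent convergence, for all admissible inertial parameters (Example \ref{circle}).
\item For cyclically quasimonotone operators, which include the gradients of all $C^1$ quasiconvex functions, we remove all of (H1)--(H4). Every bounded sequence of iterates converges weakly to a solution (Theorem \ref{main}(b)).
\item For general continuous quasimonotone operators we introduce a step-size safeguard. With it, and with none of (H1)--(H4), the asymptotic center of every bounded sequence of iterates is a solution (Theorem \ref{center}). This applies in particular whenever $C$ is bounded.
\end{itemize}

The proofs evaluate the Lyapunov function of \cite{PLA} at arbitrary points of $C$, rather than at dual solutions, and apply quasimonotonicity at the steps where it increases. The convergence theorems for convex gradient flows \cite{Bru} and for quasiconvex descent methods and flows \cite{KM,GM} are precedents for Theorem \ref{main}(b). Asymptotic centers are due to Edelstein \cite{Ede}; see \cite{PS} for their use with monotone operators. The limit curve in Lemma \ref{curve} is constructed as in the theory of asymptotic pseudotrajectories \cite{BH}.

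\section{Preliminaries}

We collect the notions and elementary facts used below. We write
\[
x\prec y\quad\text{if}\quad\ip{Ax}{y-x}>0.
\]
This relation need not be transitive. A point $v\in C$ lies outside $S_D$ exactly when $z\prec v$ for some $z\in C$.

\begin{definition}
On a set $X\subset H$, the operator $A$ is called
\begin{itemize}
\item[(i)] \emph{quasimonotone} if no $x,y\in X$ satisfy $x\prec y\prec x$, that is, if $\ip{Ax}{y-x}>0$ implies $\ip{Ay}{y-x}\ge0$;
\item[(ii)] \emph{cyclically quasimonotone} \cite{DH} if $X$ contains no finite cycle $z_1\prec z_2\prec\dots\prec z_n\prec z_1$.
\end{itemize}
\end{definition}

If $A=\varphi\nabla f$, where $\varphi\ge0$ is a function and $f$ is differentiable and quasiconvex, then $x\prec y$ implies $f(x)<f(y)$. Such an operator therefore satisfies (ii).

\begin{definition}
The set $Z$ of \emph{asymptotic zeros} consists of the weak limits of sequences $\{z_j\}\subset C$ with $\|Az_j\|\to0$. A \emph{circuit} is a bounded, continuous, injective curve, defined on an open interval, which either has infinite length or has the same norm limit at both ends.
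\end{definition}

Under (H3), and in particular if $\dim H<\infty$, we have $Z=\{x\in C:Ax=0\}$. A set that is totally disconnected in the norm topology contains no circuit. Neither does a line, nor a finite union of rectifiable arcs that contains no simple closed curve.

We use the nonexpansiveness of $P_C$, the inequality
\begin{equation}\label{proj}
\ip{x-P_Cx}{z-P_Cx}\le0\qquad(x\in H,\ z\in C),
\end{equation}
and, for real numbers $\theta_i$ with sum $1$, the identity
\begin{equation}\label{affine}
\Big\|\sum_i\theta_ip_i\Big\|^2=\sum_i\theta_i\|p_i\|^2-\sum_{i<j}\theta_i\theta_j\|p_i-p_j\|^2.
\end{equation}

The next lemma is a version of the argument that produces local dual solutions in \cite{AH}.

\begin{lemma}\label{cone}
Let $A$ be quasimonotone on $X$, where $X=C$ or $X=H$. Let $v\in C\setminus S_D$ and let $B\subset C$ be bounded. There are $z\in C$, $r>0$ and an open half-space $V\ni v$ such that
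\[
\ip{Ay}{y-z'}\ge0\quad\text{for all } y\in B\cap V \text{ and all } z'\in X \text{ with } \|z'-z\|\le r.
\]
If $X=H$, then
\begin{equation}\label{angle}
\ip{Ay}{y-z}\ge r\|Ay\|\qquad(y\in B\cap V),
\end{equation}
and $A$ vanishes on $S\setminus S_D$.
\end{lemma}

\begin{proof}
Choose $z\in C$ with $2c:=\ip{Az}{v-z}>0$ and put $V=\{y:\ip{Az}{y-z}>c\}$. Since $A$ is continuous at $z$ and $B$ is bounded, there is $r>0$ such that $z'\prec y$ whenever $\|z'-z\|\le r$ and $y\in B\cap V$. Quasimonotonicity gives the first claim. For \eqref{angle} with $Ay\ne0$, take $z'=z+rAy/\|Ay\|$. The last claim is \eqref{angle} with $B=\{v\}$.
\end{proof}

\begin{lemma}[cf.\ \cite{Ede}]\label{ac}
Let $\{x_k\}$ be bounded. The function $F(z)=\limsup_k\|x_k-z\|^2$ is continuous and convex. It has a unique minimizer $x^*$, called the \emph{asymptotic center} of $\{x_k\}$. This point lies in the closed convex hull of the sequence, and
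\begin{equation}\label{growth}
F(z)\ge F(x^*)+\|z-x^*\|^2\qquad(z\in H).
\end{equation}
If $c_{m,n}$ is the center of the smallest ball containing $x_m,\dots,x_n$, then $x^*=\lim_m\lim_nc_{m,n}$, with both limits in norm.
\end{lemma}

\begin{proof}
Put $F_{m,n}(z)=\max_{m\le k\le n}\|x_k-z\|^2$ and $F_m=\sup_nF_{m,n}$. Each of $F$, $F_m$, $F_{m,n}$ is the sum of $\|\cdot\|^2$ and a Lipschitz convex function. Hence each has a unique minimizer and satisfies the analogue of \eqref{growth}. Projection onto the closed convex hull does not increase $F$, so $x^*$ lies in the hull.

If $G\le G'$ are two of these functions, with minimizers $c$ and $c'$, then $\|c-c'\|^2\le G(c')-G(c)\le\min G'-\min G$. Thus $c_{m,n}$ is Cauchy in $n$. Its limit $c_m$ satisfies $F_m(c_m)\le\lim_n\min F_{m,n}\le\min F_m$, so it minimizes $F_m$. Finally, $\|c_m-x^*\|^2\le F_m(x^*)-F(x^*)\to0$.
\end{proof}

\section{The proposed algorithm}

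The following two assumptions are in force from now on. Any further hypothesis is stated where it is used.

\begin{assumption}\label{A1}
$A$ is continuous on $H$ and quasimonotone on $C$.
\end{assumption}

\begin{assumption}\label{A2}
$\mu\in(0,1)$, $\beta\le0\le\alpha$, and $\sigma:=\alpha-\beta$ satisfies
\[
2\mu\sigma^2+(3-\mu)\sigma<1-\mu.
\]
\end{assumption}

In particular, $\sigma<1/3$, $2\sigma<1-\mu$, and $\rho:=1-\alpha-\beta>0$.

\begin{algo}\label{alg}\leavevmode

\noindent\textbf{Initialization.} Choose $\gamma,\lambda_0>0$, $l\in(0,1)$ and $x_{-1},x_0,x_1\in H$. Set $k=1$.

\noindent\textbf{Step 1.} Put $w_k=x_k+\alpha(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2})$ and
\[
R_k=\sum_{j=1}^k\|x_j-x_{j-1}\|^2,\qquad\bar\gamma_k=\frac{\gamma}{1+R_k\|Aw_k\|}.
\]
Choose a trial step $\gamma_k\ge\min\{\lambda_{k-1},\bar\gamma_k\}$. Let $m_k\ge0$ be the smallest integer for which $\lambda_k=\gamma_kl^{m_k}$ and $y_k=P_C(w_k-\lambda_kAw_k)$ satisfy
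\begin{equation}\label{test}
\lambda_k\|Aw_k-Ay_k\|\le\mu\|w_k-y_k\|.
\end{equation}

\noindent\textbf{Step 2.} Put $x_{k+1}=y_k-\lambda_k(Ay_k-Aw_k)$, increase $k$ by one and return to Step 1.
\end{algo}

If $y_k=w_k$, then $y_k\in S$, but there is no harm in continuing. The choice $\gamma_k=\gamma$ is the Armijo rule, and $\gamma_k=\lambda_{k-1}$ gives nonincreasing steps. We call the steps \emph{safeguarded} if $\gamma_k\le\bar\gamma_k$ for all $k$, for example if $\gamma_k=\bar\gamma_k$. The safeguard matters only for Theorem \ref{center}, and only when $S_D=\emptyset$.

\begin{remark}\label{compare}
The step sizes of \cite{PLA} satisfy \eqref{test} and $\inf_k\lambda_k>0$ \cite[Lemma 4.1]{PLA}. Any sequence \eqref{scheme} with these two properties is generated by Algorithm \ref{alg}, with $\gamma=\inf_k\lambda_k$ and $\gamma_k=\lambda_k$. Moreover, Assumption 2 of \cite{PLA} includes $\beta\le0\le\alpha$, and its part (c) can be rewritten as
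\[
2\mu\sigma^2+(3-\mu)\sigma+4(1-\mu)\alpha|\beta|<1-\mu.
\]
It therefore implies our Assumption \ref{A2}.
\end{remark}

\section{Convergence analysis}

\begin{lemma}
The integer $m_k$ in Algorithm \ref{alg} exists.
\end{lemma}

\begin{proof}
Write $w=w_k$ and $y(\lambda)=P_C(w-\lambda Aw)$. If every trial fails, then
\[
\mu\|w-y(\lambda)\|<\lambda\|Aw-Ay(\lambda)\|
\]
along a sequence $\lambda\to0$. Since $y(\lambda)\to P_Cw$, we get $w=P_Cw$, and then $\|w-y(\lambda)\|/\lambda\to0$. By \eqref{proj}, $\ip{Aw}{y(\lambda)-z}\le\ip{w-y(\lambda)}{y(\lambda)-z}/\lambda\to0$ for all $z\in C$. So $w\in S$. But then $y(\lambda)=w$ for every $\lambda$, and the first trial succeeds.
\end{proof}

Put $d_k=x_k-x_{k-1}$. By \eqref{test}, $\|x_{k+1}-y_k\|\le\mu\|w_k-y_k\|$, and so
\begin{equation}\label{equiv}
(1-\mu)\|w_k-y_k\|\le\|x_{k+1}-w_k\|\le(1+\mu)\|w_k-y_k\|.
\end{equation}
Define
\[
\kappa=\frac{(1-\mu)(1-\sigma)}{1+\mu},\quad\kappa_1=(1+\alpha)\sigma+\kappa\alpha,\quad\kappa_2=|\beta|(\sigma+\kappa),\quad\delta=\kappa-\kappa_1-\kappa_2.
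\]
Then $(1+\mu)\delta=1-\mu-(3-\mu)\sigma-2\mu\sigma^2>0$. For $z\in H$, define $\Gamma_k(z)$ by
\begin{align*}
\rho\,\Gamma_k(z)={}&\|x_k-z\|^2-\alpha\|x_{k-1}-z\|^2-\beta\|x_{k-2}-z\|^2\\
&+(\kappa_1+\kappa_2)\|d_k\|^2+\kappa_2\|d_{k-1}\|^2.
\end{align*}
Note that $\Gamma_k(z)-\|z\|^2$ is an affine function of $z$.

\begin{lemma}
For all $z\in C$ and $k\ge1$,
\begin{equation}\label{energy}
\Gamma_{k+1}(z)\le\Gamma_k(z)-\frac\delta\rho\|d_{k+1}\|^2+\frac{2\lambda_k}{\rho}\ip{Ay_k}{z-y_k}.
\end{equation}
In particular, $\Gamma_{k+1}(z)>\Gamma_k(z)$ implies $y_k\prec z$.
\end{lemma}

\begin{proof}
Let $h_k=x_{k+1}-w_k=(y_k-w_k+\lambda_kAw_k)-\lambda_kAy_k$. By \eqref{proj}, $\ip{h_k}{y_k-z}\le\lambda_k\ip{Ay_k}{z-y_k}$. Hence
\begin{align}
\|x_{k+1}-z\|^2&=\|w_k-z\|^2+\|x_{k+1}-y_k\|^2-\|w_k-y_k\|^2+2\ip{h_k}{y_k-z}\notag\\
&\le\|w_k-z\|^2-(1-\mu^2)\|w_k-y_k\|^2+2\lambda_k\ip{Ay_k}{z-y_k}.\label{e1}
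\end{align}
The vector $d_{k+1}$ is the convex combination of $h_k/(1-\sigma)$, $d_k$ and $-d_{k-1}$ with weights $1-\sigma$, $\alpha$ and $|\beta|$. By \eqref{equiv} and the convexity of $\|\cdot\|^2$,
\begin{equation}\label{e2}
(1-\mu^2)\|w_k-y_k\|^2\ge\frac{1-\mu}{1+\mu}\|h_k\|^2\ge\kappa\big(\|d_{k+1}\|^2-\alpha\|d_k\|^2-|\beta|\|d_{k-1}\|^2\big).
\end{equation}
Finally, $w_k=(1+\alpha)x_k-\sigma x_{k-1}+|\beta|x_{k-2}$. Applying \eqref{affine} and dropping the term $-(1+\alpha)|\beta|\|x_k-x_{k-2}\|^2$ gives
\begin{align}
\|w_k-z\|^2\le{}&(1+\alpha)\|x_k-z\|^2-\sigma\|x_{k-1}-z\|^2+|\beta|\|x_{k-2}-z\|^2\notag\\
&+(1+\alpha)\sigma\|d_k\|^2+\sigma|\beta|\|d_{k-1}\|^2.\label{e3}
\end{align}
Inserting \eqref{e2} and \eqref{e3} into \eqref{e1} yields \eqref{energy}.
\end{proof}

We call $\{x_k\}$ \emph{regular} if it is bounded and $d_k\to0$.

\begin{lemma}\label{regular}\leavevmode
\begin{itemize}
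\item[(i)] Suppose that some $q\in C$ satisfies $\ip{Ay_k}{y_k-q}\ge0$ for all large $k$, as every $q\in S_D$ does. Then $\{x_k\}$ is regular, $\{R_k\}$ is bounded and $\{\Gamma_k(q)\}$ converges.
\item[(ii)] If $C$ is bounded, then $\{x_k\}$ is bounded.
\item[(iii)] If $\{x_k\}$ is bounded and the steps are safeguarded, then $\{x_k\}$ is regular.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{energy}, $\Gamma_k(q)$ is eventually nonincreasing. Since $\|x_k-q\|^2\le\alpha\|x_{k-1}-q\|^2+\rho\Gamma_k(q)$ and $\alpha<1$, the sequence $\{x_k\}$ is bounded. So $\Gamma_k(q)$ is bounded below and converges. Summing \eqref{energy} gives $\sum_k\|d_k\|^2<\infty$.

(ii) For a fixed $p\in C$,
\begin{align*}
\|x_{k+1}-p\|&\le\|y_k-p\|+\mu\|w_k-y_k\|\\
&\le(1+\mu)\operatorname{diam}C+\mu(1+2\sigma)\max_{0\le i\le2}\|x_{k-i}-p\|.
\end{align*}
The claim follows because $\mu(1+2\sigma)<\mu(2-\mu)<1$.

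(iii) If $\{R_k\}$ is bounded, then $d_k\to0$. Otherwise $\|y_k-P_Cw_k\|\le\lambda_k\|Aw_k\|\le\gamma/R_k\to0$. Since $y_{k-1}\in C$,
\[
\|w_k-y_k\|\le\|w_k-y_{k-1}\|+o(1)\le\|w_k-x_k\|+\mu\|w_{k-1}-y_{k-1}\|+o(1).
\]
The numbers $d=\limsup\|d_k\|$ and $e=\limsup\|w_k-y_k\|$ are finite, the latter by \eqref{equiv}. We have just shown that $(1-\mu)e\le\sigma d$. By \eqref{equiv} again,
\[
d\le\sigma d+(1+\mu)e\le\frac{2\sigma}{1-\mu}\,d.
\]
As $2\sigma<1-\mu$, this forces $d=0$.
\end{proof}

Suppose that $\{x_k\}$ is regular. By \eqref{equiv}, the differences $w_k-x_k$, $y_k-x_k$ and $y_{k+1}-y_k$ tend to zero. Thus $\{x_k\}$ and $\{y_k\}$ have the same function $F$ in Lemma \ref{ac} and the same set $\Omega$ of weak cluster points, which is a closed subset of $C$. Also,
\begin{equation}\label{approx}
\Gamma_k(z)-\|y_k-z\|^2\to0\quad\text{uniformly for $z$ in bounded sets.}
\end{equation}
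Let $Q$ be the set of all $z\in H$ for which $\lim_k\|y_k-z\|$ exists. By Lemma \ref{regular}(i), $S_D\subset Q$.

\begin{lemma}\label{residual}
Let $\{x_k\}$ be regular. Assume that $\{x_k\}$ converges strongly or that $A$ is uniformly continuous on bounded sets. Let $N$ be an infinite set of indices along which either $\inf\lambda_k>0$, or $\lambda_k\to0$ and $m_k\ge1$. Then
\[
\limsup_{k\in N}\ip{Ay_k}{y_k-z}\le0\qquad(z\in C).
\]
\end{lemma}

\begin{proof}
Under either assumption $\{Aw_k\}$ is bounded, and $p_k-w_k\to0$ implies $Ap_k-Aw_k\to0$. For $k\in N$, put $\nu_k=\lambda_k$ in the first case and $\nu_k=\lambda_k/l$ in the second, and let $p_k=P_C(w_k-\nu_kAw_k)$.

In the first case $p_k=y_k$ and $\|w_k-p_k\|/\nu_k\to0$. In the second case $\|p_k-y_k\|\le\nu_k\|Aw_k\|\to0$. Since the trial $\nu_k$ was rejected, $\mu\|w_k-p_k\|/\nu_k<\|Aw_k-Ap_k\|\to0$. In both cases \eqref{proj} gives
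\[
\ip{Ay_k}{y_k-z}=\ip{Aw_k}{p_k-z}+o(1)\le\frac{\ip{w_k-p_k}{p_k-z}}{\nu_k}+o(1)\to0.\qedhere
\]
\end{proof}

\begin{lemma}\label{limit}
If $\{x_k\}$ is regular and $x_k\wto v$, then $v\in S$. If $v\notin S_D$, the convergence is strong.
\end{lemma}

\begin{proof}
We may assume $v\in C\setminus S_D$. Take $z,r,V$ from Lemma \ref{cone} with $X=C$ and $B=\{y_k:k\ge1\}$. There is $k_0$ such that $y_k\in V$ for $k\ge k_0$. By \eqref{energy}, $\{\Gamma_k(z')\}_{k\ge k_0}$ is nonincreasing for every $z'\in C$ with $\|z'-z\|\le r$. By Lemma \ref{regular}(i), $\Gamma_k(z)$ converges and $\{R_k\}$ is bounded.

Fix $t\in(0,1)$ with $t\sup_m\|y_m-z\|\le r$. For $n\ge m\ge k_0$, the affine function $\Gamma_n-\Gamma_m$ is nonpositive at $(1-t)z+ty_m$. This means that
\[
t\big(\Gamma_n(y_m)-\Gamma_m(y_m)\big)\le(1-t)\big(\Gamma_m(z)-\Gamma_n(z)\big).
\]
The right side tends to zero as $m,n\to\infty$. By \eqref{approx}, $\{y_k\}$ is Cauchy, so $x_k\to v$.

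It follows that $\inf_k\bar\gamma_k>0$. If $m_k=0$ for all large $k$, then eventually $\lambda_k\ge\min\{\lambda_{k-1},\bar\gamma_k\}$, so $\inf_k\lambda_k>0$. Hence $\lambda_k\to0$ implies that $m_k\ge1$ infinitely often, and a set $N$ as in Lemma \ref{residual} exists in all cases. That lemma and the continuity of $A$ give $v\in S$.
\end{proof}

The next two lemmas describe what happens when convergence fails.

\begin{lemma}\label{cross}
Let $\{x_k\}$ be regular but not weakly convergent. Then:
\begin{itemize}
\item[(i)] $\Omega\cap Q$ has at most one point, $\Omega\setminus S_D\neq\emptyset$, and $C\setminus Q$ is dense in $C$;
\item[(ii)] for each $z\in C\setminus Q$ there is a subsequence with $y_{k_j}\prec z$ and $\|y_{k_j}-z\|^2\to F(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use Opial's argument \cite{Opi}. If $p,p'\in\Omega\cap Q$, then $\ip{y_k}{p-p'}$ converges. Its limit equals both $\ip{p}{p-p'}$ and $\ip{p'}{p-p'}$, so $p=p'$. As $\Omega$ has at least two points, there is $v\in\Omega\setminus Q\subset C\setminus S_D$.

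The set $Q$ is empty or an affine subspace, because $\|y_k-z\|^2-\|z\|^2$ is affine in $z$. So for $z\in C\cap Q$ the segment $(z,v]$ lies in $C\setminus Q$. This proves density.

(ii) By \eqref{approx}, $\liminf\Gamma_k(z)<\limsup\Gamma_k(z)=F(z)$ and $\Gamma_{k+1}(z)-\Gamma_k(z)\to0$. For each $c$ strictly between the lower and upper limits, infinitely many $k$ satisfy $\Gamma_k(z)\le c<\Gamma_{k+1}(z)$. For these $k$ we have $y_k\prec z$, by \eqref{energy}. Choose increasing indices $k_j$ of this kind for levels $c_j\uparrow F(z)$.
\end{proof}

\begin{lemma}\label{curve}
Let $S_D\ne\emptyset$ and let $A$ be quasimonotone on $H$. If $\{x_k\}$ does not converge weakly, then $\Omega\setminus S_D$ contains a circuit.
\end{lemma}

\begin{proof}
Fix $q\in S_D$. The sequence is regular by Lemma \ref{regular}(i).

\emph{Step 1: a change of time.} Put $t_k=2\lambda_k\|Ay_k\|/\rho$ and $s_k=\sum_{1\le j<k}t_j$. For $n\ge m$ let $\Delta=\max_{m\le k\le n}\|y_k-y_m\|$. Sum \eqref{energy}, with $z=y_m$, from $m$ until the index at which this maximum is attained. By \eqref{approx}, $\Delta^2\le(s_n-s_m)\Delta+\varepsilon_m^2$, where $\varepsilon_m\ge0$ is independent of $n$ and tends to zero. Therefore
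\begin{equation}\label{displace}
\|y_n-y_m\|\le s_n-s_m+\varepsilon_m\qquad(n\ge m).
\end{equation}
Since $\{y_k\}$ is not Cauchy, $s_k\to\infty$. For $s\ge0$ let $k(s)$ be the index with $s_{k(s)}\le s<s_{k(s)+1}$, and put $Y(s)=y_{k(s)}$. Using $y_{k+1}-y_k\to0$, and \eqref{displace} with $m=k(s)+1$ when $k(s')>k(s)$, we get
\begin{equation}\label{lip}
\|Y(s')-Y(s)\|\le s'-s+o(1)\quad\text{as } s\to\infty,\text{ uniformly in } s'\ge s.
\end{equation}

\emph{Step 2: a limit curve.} By Lemma \ref{cross}(i), some subsequence satisfies $y_{k_j}\wto v\notin S_D$. Put $\tau_j=s_{k_j}$. Then $Y(\tau_j)\wto v$, by \eqref{displace}. After a diagonal extraction, $Y(\tau_j+s)$ converges weakly for every rational $s$. By \eqref{lip}, it then converges weakly for every real $s$, and the limit $\xi(s)$ is $1$-Lipschitz in $s$. Moreover, $\ip{a}{Y(\tau_j+s)}\to\ip{a}{\xi(s)}$ uniformly on compact intervals for each $a\in H$. Thus $\xi:\mathbb R\to\Omega$ and $\xi(0)=v$.

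\emph{Step 3: the curve keeps moving outside $S_D$.} Take $z,r,V$ from Lemma \ref{cone} for an arbitrary point of $C\setminus S_D$, with $X=H$ and $B=\{y_k:k\ge1\}$. We claim that
\begin{equation}\label{speed}
2\ip{\xi(s')-\xi(s)}{z-q}\ge r(s'-s)\quad\text{if } s<s' \text{ and } \xi([s,s'])\subset V.
\end{equation}
For large $j$, $Y$ maps $[\tau_j+s,\tau_j+s']$ into $V$. Put $m=k(\tau_j+s)$ and $n=k(\tau_j+s')$. Every $k\in[m,n]$ has $t_k=0$ or $y_k\in V$. In both cases $\Gamma_{k+1}(z)\le\Gamma_k(z)-rt_k$, by \eqref{energy} and \eqref{angle}. Summing gives
\[
\Gamma_m(z)-\Gamma_{n+1}(z)\ge r(s_{n+1}-s_m)\ge r(s'-s).
\]
Now $\Gamma_k(z)=\|y_k-q\|^2-2\ip{y_k-q}{z-q}+\|z-q\|^2+o(1)$, and $\|y_k-q\|$ converges. As $j\to\infty$ we have $y_m\wto\xi(s)$ and $y_{n+1}\wto\xi(s')$, which proves \eqref{speed}.

\emph{Step 4: the circuit.} Let $I$ be the component of $0$ in the open set $\{s:\xi(s)\notin S_D\}$. By \eqref{speed}, $\xi$ is locally injective on $I$.

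Suppose that $\xi$ is not injective on some compact subinterval of $I$. By local injectivity and compactness, that subinterval contains a pair $s<s'$ with $\xi(s)=\xi(s')$ and $s'-s$ minimal. Then $\xi|_{(s,s')}$ is a circuit.

Otherwise $\xi$ is injective on $I$. If its length is infinite, it is a circuit. If its length is finite, it has a norm limit in $\Omega$ at each end of $I$. At a finite end this limit lies in $S_D$, by the definition of $I$. At an infinite end it also lies in $S_D$, since otherwise \eqref{speed} would hold on a half-line and $\xi$ would be unbounded. By Lemma \ref{cross}(i), $\Omega\cap S_D$ has at most one point. So the two limits coincide, and $\xi|_I$ is a circuit.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\{x_k\}$ be generated by Algorithm \ref{alg}. Suppose that one of the following conditions is satisfied.
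\begin{itemize}
\item[(a)] $S_D\neq\emptyset$, $A$ is quasimonotone on $H$ and uniformly continuous on bounded sets, $\inf_k\gamma_k>0$, and $Z\setminus S_D$ contains no circuit.
\item[(b)] $A$ is cyclically quasimonotone on $C$ and $\{x_k\}$ is bounded. (Boundedness is automatic if $C$ is bounded or $S_D\ne\emptyset$.)
\end{itemize}
Then $\{x_k\}$ converges weakly to a point of $S$. If this point is not in $S_D$, the convergence is strong.
\end{theorem}

\begin{proof}
By Lemma \ref{limit}, it suffices to prove regularity and weak convergence.

(a) Regularity follows from Lemma \ref{regular}(i). By Lemma \ref{curve}, it is enough to show that $\Omega\setminus S_D\subset Z$. Let $y_k\wto v\notin S_D$ along an infinite set $N$. After shrinking $N$, either $\inf_N\lambda_k>0$ or $\lambda_k\to0$ along $N$. In the second case $m_k\ge1$ for large $k\in N$, because $\inf_k\gamma_k>0$. By \eqref{angle} and Lemma \ref{residual},
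\[
r\limsup_{k\in N}\|Ay_k\|\le\limsup_{k\in N}\ip{Ay_k}{y_k-z}\le0.
\]
Hence $v\in Z$.

(b) The sequence $\{y_k\}$ is bounded by \eqref{equiv}. Since there are no cycles, the finite set $\{y_1,\dots,y_n\}$ has an element $q_n$ such that $y_k\prec q_n$ holds for no $k\le n$. A weak cluster point $q\in C$ of $\{q_n\}$ satisfies $\ip{Ay_k}{y_k-q}\ge0$ for all $k$. So $\{x_k\}$ is regular by Lemma \ref{regular}(i).

Suppose that it does not converge weakly. By Lemma \ref{cross}(i) and the continuity of $A$, there are $v\in\Omega$ and $z\in C\setminus Q$ with $z\prec v$. Let $T$ be the set of all $y\in C$ that begin a finite chain $y\prec\dots\prec z$ in $C$. Cyclic quasimonotonicity gives
\begin{equation}\label{trap}
\ip{Az}{y-z}\le0\qquad(y\in T).
\end{equation}
By Lemma \ref{cross}(ii), $y_j\in T$ for infinitely many $j$. For large $n$, let $j=j(n)$ be the largest index less than $n$ with $y_j\in T$. Then $j(n)\to\infty$.

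If $j<k<n$, then $y_k\notin T$, so $y_k\prec y_j$ fails. By \eqref{energy}, $\Gamma_n(y_j)\le\Gamma_{j+1}(y_j)$. By \eqref{approx},
\[
\|y_n-y_{j(n)}\|^2\le\|y_{j(n)+1}-y_{j(n)}\|^2+o(1)\to0.
\]
Now \eqref{trap} yields $\limsup_n\ip{Az}{y_n-z}\le0$. This contradicts $v\in\Omega$ and $z\prec v$.
\end{proof}

\begin{remark}\label{conseq}
(i) Conditions (H3) and (H4) give $Z=\emptyset$, and then $S=S_D$ by Lemma \ref{cone}. In view of Remark \ref{compare}, Theorem \ref{main}(a) contains the main theorem of \cite{PLA}. The zero sets allowed in \cite{LY,WLY1} are discrete outside $S_D$, so they also satisfy the condition in (a).

(ii) The other hypotheses of (a) imply $\inf_k\bar\gamma_k>0$. So $\inf_k\gamma_k>0$ holds both for $\gamma_k=\gamma$ and for $\gamma_k=\bar\gamma_k$. If $A$ is Lipschitz on bounded sets, it holds for every choice in Step 1. Indeed, all trial steps below some fixed $\nu>0$ are then accepted, so $\gamma_k\ge\lambda_k\ge\min\{\lambda_{k-1},\bar\gamma_k,l\nu\}$.

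(iii) If $\dim H<\infty$ and $q\in S_D$, then $\Omega$ lies on a sphere centered at $q$. Only circuits on such spheres need to be excluded in (a). In $\mathbb R^2$ it therefore suffices that $A$ does not vanish on an entire circle of positive radius centered at $q$.
\end{remark}

The next example shows that this exception does occur. Spiralling counterexamples are known for other methods; see \cite{AMA,Tao}.

\begin{example}\label{circle}
Let $H=C=\mathbb R^2$, let $J$ be the rotation by $\pi/2$, and put
\[
Ax=\varphi(x)Jx,\qquad\varphi(x)=\min\{(\|x\|-1)^2,1\}.
\]
Since $\ip{Ax}{y-x}=\varphi(x)\ip{Jx}{y}$ and $\ip{Ay}{y-x}=\varphi(y)\ip{Jx}{y}$, the operator is quasimonotone and $S_D=\{0\}$. It satisfies (H1)--(H3), and $Z\setminus S_D$ is the unit circle.

Fix any $\gamma>0$ and any parameters satisfying Assumption \ref{A2}. Take $\gamma_k=\gamma$ and $x_{-1}=x_0=x_1$ with $\|x_1\|=1+\varepsilon$. \emph{If $\varepsilon>0$ is small, then $\lambda_k=\gamma$ for all $k\ge1$, and the cluster set of $\{x_k\}$ is the whole unit circle.} The same sequence obeys the step-size rule of \cite{PLA} with $\lambda_0=\gamma$.
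\end{example}

\begin{proof}
Put $u_k=(x_k-\alpha x_{k-1}-\beta x_{k-2})/\rho$ and $e_k=\|u_k\|-1$. Constants in $O(\cdot)$ depend only on $\alpha,\beta,\gamma$. We prove by induction that
\begin{equation}\label{ind}
0<e_k\le2\varepsilon,\qquad\|d_k\|\le6\gamma e_k^2,\qquad\|d_{k-1}\|\le12\gamma e_k^2.
\end{equation}
This holds for $k=1$. Assume it for $k$. Then $w_k$ and $w_k-\gamma Aw_k$ lie within $O(e_k^2)$ of $u_k$, where $A$ has Lipschitz constant $O(e_k)$. For small $\varepsilon$ the first trial is therefore accepted, and
\[
x_{k+1}=w_k-\gamma Ay_k,\qquad Ay_k=e_k^2Ju_k+O(e_k^3).
\]
Since $\rho(u_{k+1}-u_k)=x_{k+1}-w_k$ and $Ju_k\perp u_k$, we obtain
\begin{equation}\label{spiral}
u_{k+1}=u_k-\frac\gamma\rho e_k^2Ju_k+O(e_k^3),\qquad e_{k+1}=e_k\big(1+O(e_k^2)\big).
\end{equation}
Thus $e_{k+1}>0$ and $\|d_k\|\le12\gamma e_{k+1}^2$. As $\sigma<1/3$,
\[
\|d_{k+1}\|\le12\sigma\gamma e_k^2+\gamma\|Ay_k\|\le(5+O(\varepsilon))\gamma e_k^2\le6\gamma e_{k+1}^2.
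\]
Finally, \eqref{energy} gives $\Gamma_{k+1}(0)\le\Gamma_1(0)=(1+\varepsilon)^2$, while $\Gamma_{k+1}(0)=\|u_{k+1}\|^2+O(\varepsilon^2)$. So $e_{k+1}\le2\varepsilon$, and \eqref{ind} is proved.

By Lemma \ref{regular}(i), $d_k\to0$. Hence $x_k-u_k\to0$, and $e_k\to0$ by \eqref{spiral}. If $\sum_ke_k^2$ were finite, the second relation in \eqref{spiral} would give $e_k$ a positive limit. So $\sum_ke_k^2=\infty$. The polar angle of $u_k$ decreases by $(\gamma/\rho+o(1))e_k^2$ at step $k$. These decrements tend to zero and have infinite sum, so every point of the unit circle is a cluster point.
\end{proof}

Thus the iterates need not converge under Assumption \ref{A1} alone. They nevertheless determine a solution, and this does not require the dual problem to be solvable.

\begin{theorem}\label{center}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\{x_k\}$ be generated by Algorithm \ref{alg}. Suppose that the steps are safeguarded and $\{x_k\}$ is bounded, the latter being automatic for bounded $C$. Then the asymptotic center $x^*$ of $\{x_k\}$ belongs to $S$. Consequently, the centers $c_{m,n}$ of the smallest balls containing $x_m,\dots,x_n$ satisfy
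\[
\lim_{m\to\infty}\lim_{n\to\infty}c_{m,n}=x^*\in S\quad\text{in norm.}
\]
If $S_D\ne\emptyset$, then boundedness is again automatic and the safeguard is not needed.
\end{theorem}

\begin{proof}
The sequence is regular by Lemma \ref{regular}. By Lemma \ref{ac}, we only have to show that $x^*\in S$. If $x_k\wto v$, then $F(z)=F(v)+\|z-v\|^2$, so $x^*=v\in S$ by Lemma \ref{limit}.

Assume now that $\{x_k\}$ does not converge weakly. Let $K\subset C$ be the closed convex hull of $\{y_k\}$. It is weakly compact and contains $x^*$.

\textbf{Claim.} For every $z\in C$ there is $p\in K$ such that
\begin{equation}\label{claim}
\ip{Az}{z-p}\ge0\quad\text{and}\quad F(z')\ge F(z)+2\ip{z-p}{z'-z}\ \text{ for all } z'\in H.
\end{equation}

For $z\in C\setminus Q$, let $p$ be a weak cluster point of the subsequence in Lemma \ref{cross}(ii). Quasimonotonicity gives $\ip{Az}{z-y_{k_j}}\ge0$, and hence the first inequality. The second follows by passing to the limit in
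\[
\|y_{k_j}-z'\|^2\ge\|y_{k_j}-z\|^2+2\ip{z-y_{k_j}}{z'-z}.
\]
For general $z\in C$, choose $z_i\in C\setminus Q$ with $z_i\to z$, and corresponding points $p_i\in K$. As $A$ and $F$ are continuous, any weak cluster point of $\{p_i\}$ satisfies \eqref{claim}. This proves the claim.

Fix $y\in C$ and $\eta>0$, and let $z$ minimize $F+\eta\|\cdot-y\|^2$ over $C$. For $t>0$ put $z_t=P_C(z-tAz)$, and let $p_t$ be given by the claim at $z_t$. As $t\downarrow0$ we have $z_t\to z$. Using the second inequality of \eqref{claim}, then \eqref{proj}, and then the first inequality of \eqref{claim}, we get
\begin{align*}
F(z_t)-F(z)&\le2\ip{z-z_t}{p_t-z_t}\le2t\ip{Az}{p_t-z_t}\\
&\le2t\ip{Az-Az_t}{p_t-z_t}=o(t).
\end{align*}
Since $P_C$ is nonexpansive,
\[
\|z_t-y\|^2-\|z-y\|^2\le2t\ip{Az}{y-z}+t^2\|Az\|^2.
\]
The minimality of $z$ now gives $0\le2\eta t\ip{Az}{y-z}+o(t)$, so $\ip{Az}{y-z}\ge0$.

By \eqref{growth} and minimality, $\|z-x^*\|^2\le F(z)-F(x^*)\le\eta\|x^*-y\|^2$. Letting $\eta\downarrow0$, we conclude that $\ip{Ax^*}{y-x^*}\ge0$. Since $y\in C$ was arbitrary, $x^*\in S$.
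\end{proof}

\begin{remark}
The case $S_D=\emptyset$ occurs already for a triangle $C\subset\mathbb R^2$ with vertices $p_1,p_2,p_3$. With indices modulo $3$, define $a_i$ by $\ip{a_i}{p_{i+1}-p_i}=2$ and $\ip{a_i}{p_{i-1}-p_i}=-1$, and put
\[
Ax=\sum_i\max\{0,\varepsilon-\|x-p_i\|\}\,a_i
\]
with $\varepsilon>0$ small. The relation $x\prec y\prec x$ would require both points to lie near vertices. It is impossible near a single vertex, and $x\prec y$ fails for $x$ near $p_i$ and $y$ near $p_{i-1}$. So $A$ is quasimonotone. On the other hand, $\sum_i\ip{a_i}{z-p_i}=1$ for every $z$, so $p_i\prec z$ for some $i$. Hence $S_D=\emptyset$.
\end{remark}

\section{Conclusions}

The two-step inertial Tseng method converges weakly for a much larger class of quasimonotone problems than (H1)--(H4) describe. In the setting of Theorem \ref{main}(a), convergence can fail only if the asymptotic zeros outside $S_D$ contain a circuit, and one circle can make it fail. For continuous cyclically quasimonotone operators, bounded iterates always converge weakly to a solution. With safeguarded steps, the asymptotic center of bounded iterates solves every continuous quasimonotone problem, whether or not a dual solution exists. The results are qualitative; in particular, we obtain no rate for the iterated limit in Theorem \ref{center}.

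\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005), 531--547.
\bibitem{AA} F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3--11.
\bibitem{AH} D. Aussel and N. Hadjisavvas, On quasimonotone variational inequalities, J. Optim. Theory Appl. 121 (2004), 445--450.
\bibitem{BH} M. Bena\"im and M. W. Hirsch, Asymptotic pseudotrajectories and chain recurrent flows, with applications, J. Dynam. Differential Equations 8 (1996), 141--176.
\bibitem{Bru} R. E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, J. Funct. Anal. 18 (1975), 15--26.
\bibitem{BD} R. S. Burachik and R. D\'iaz Mill\'an, A projection algorithm for non-monotone variational inequalities, arXiv:1609.09569.
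\bibitem{DH} A. Daniilidis and N. Hadjisavvas, On the subdifferentials of quasiconvex and pseudoconvex functions and cyclic monotonicity, J. Math. Anal. Appl. 237 (1999), 30--42.
\bibitem{Ede} M. Edelstein, The construction of an asymptotic center with a fixed-point property, Bull. Amer. Math. Soc. 78 (1972), 206--208.
\bibitem{GM} X. Goudou and J. Munier, The gradient and heavy ball with friction dynamical systems: the quasiconvex case, Math. Program. 116 (2009), 173--191.
\bibitem{KM} K. C. Kiwiel and K. Murty, Convergence of the steepest descent method for minimizing quasiconvex functions, J. Optim. Theory Appl. 89 (1996), 221--226.
\bibitem{Kor} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976), 747--756.
\bibitem{LY} H. Liu and J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl. 77 (2020), 491--508.
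\bibitem{Mew} O. T. Mewomo et al., Two-step inertial Tseng's extragradient method for solving quasimonotone variational inequalities, 2024; restated as Algorithm 1 in \cite{PLA}.
\bibitem{Opi} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591--597.
\bibitem{PLA} J.-W. Peng, J.-J. Luo and A. Adamu, A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces, arXiv:2601.10370.
\bibitem{PS} J. Peypouquet and S. Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, J. Convex Anal. 17 (2010), 1113--1163.
\bibitem{Pol} B. T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4 (1964), no. 5, 1--17.
\bibitem{SC} W. Singh and S. Chandok, A modified double inertial subgradient extragradient algorithm for non-monotone variational inequality with applications, arXiv:2603.17407.
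\bibitem{Tao} M. Tao, Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods, arXiv:2608.20859.
\bibitem{Tse} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431--446.
\bibitem{WLY1} M. Wang, H. Liu and J. Yang, A reconsideration of quasimonotone variational inequality problems, arXiv:2506.09389.
\bibitem{WLY2} M. Wang, H. Liu and J. Yang, Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators, arXiv:2506.07349.
\bibitem{YH} M. Ye and Y. He, A double projection method for solving variational inequalities without monotonicity, Comput. Optim. Appl. 60 (2015), 141--150.
\end{thebibliography}

\end{document}
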